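\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[scale=.72]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\xin}{x_{\mathrm i}}
\newcommand{\xfi}{x_{\mathrm f}}
\newcommand{\uin}{u_{\mathrm i}}
\newcommand{\ufi}{u_{\mathrm f}}
\newcommand{\eps}{\varepsilon}

\title{Almost Global Convergence of a Graded, Time-Varying\\ Affine Geometric Heat Flow\\ for Analytic, Uniformly Bracket-Generating Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The affine geometric heat flow plans a motion by deforming a sketch, that is, a curve which has the right end-points but need not obey the dynamics. We show that for the kinematic car the original flow has an attracting steady state that misses the target by a fixed distance, however large the penalty. We then prove that a change of weights removes this obstruction whenever the control vector fields are bracket generating, of any step, and satisfy uniform bounds. The new penalty is graded by bracket length and decays exponentially in time, and the sketch is retimed accordingly. For real analytic systems, with or without drift, and for any target, tolerance and bound on the energy of the sketch, there are weights for which one run of the flow from almost every such sketch steers the system to within the tolerance. No assumption is made on abnormal curves or on the regularity of the distribution. Without drift, raising the weights in stages gives controls of bounded energy whose weak limits reach the target exactly. The approximate result extends to dynamic extensions such as the unicycle with inertia. The weights required are very large, and we make no claim of numerical efficiency.
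\end{abstract}

\section{Introduction}

Let two states $\xin,\xfi$ of the control system
\begin{equation}\label{sys}
\dot x=F_d(x)+F(x)u
\end{equation}
and a time $T>0$ be given. A motion planner must produce a control that takes the system from the first state to the second in time $T$. The \emph{affine geometric heat flow} (AGHF) of Liu, Fan and Belabbas~\cite{LFB}, which extends~\cite{BL,LB} to systems with drift, starts from a \emph{sketch}: any curve from $\xin$ to $\xfi$. Motion in directions that the system cannot follow, which we call \emph{slip}, is charged a large penalty $\lambda$, and the sketch is deformed by the gradient flow of the resulting action. The method has since been applied to legged robots~\cite{FLB}, accelerated by pseudospectral solvers~\cite{Adu} and combined with an augmented Lagrangian~\cite{KP}.

Much of its appeal is that nearly any sketch seems to work. The guarantee in~\cite[Theorem~1]{LFB} is weaker: the final error is $O(\lambda^{-1/2})$ for those sketches that the flow brings down to an action bounded independently of $\lambda$. A typical sketch has action of order $\lambda$, and the theorem does not say where the flow takes it. Some sketches must be excluded, because the flow cannot leave a steady state, admissible or not; this also limits the statement for arbitrary sketches in~\cite[Theorem~3.1]{LB}. Convergence to \emph{some} steady state, studied in~\cite{GL}, does not settle the matter, and the convergence of the scheme of~\cite{KP} is left open there.

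Other methods that deform a path meet the same question. Global results for the continuation method~\cite{Su,Ch} require the strong bracket-generating condition or other special structure. Gradient flow from a Brownian control is shown in~\cite{GS} to converge for nilpotent systems of step two, and the second-order descent of~\cite{MMM} relies on brackets of length two. Every bracket-generating driftless system can be steered by the algorithm of~\cite{CJL}, but that algorithm constructs its maneuvers explicitly.

Two difficulties arise for general systems. First, the second variation detects brackets of length two, through the Goh condition, while systems of higher step can have rigid curves that no small smooth perturbation improves~\cite{BH,AS}. Such a curve does trap the original AGHF (Proposition~\ref{prop:trap}). Second, the flow may produce a very long curve, along which a small slip accumulates to a large error.

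We address the first difficulty by grading the penalty according to bracket length, and the second by letting it decay exponentially in time. We assume that the columns of $F$ are bracket generating, with the uniform bounds of Assumption~A below. The results are as follows.
\begin{enumerate}
\item If the decay rate $\mu$ is large enough, every stable steady state with action at most a prescribed multiple of $\mu$ steers the system to within $C/\lambda$ of the target (Theorem~\ref{thm:landscape}). Every sketch, once retimed, meets such a bound.
\item For analytic systems, one run of the flow from almost every retimed sketch of bounded energy therefore solves the planning problem to any given tolerance, for every target (Theorem~\ref{thm:main}).
\item For analytic systems without drift, raising the weights in stages gives controls bounded in $L^2$ whose weak limits solve the problem exactly (Theorem~\ref{thm:exact}).
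\item The approximate guarantee carries over to dynamic extensions of analytic systems (Theorem~\ref{thm:dyn}).
\end{enumerate}
The value of $\mu$ given by the proof is at least exponential in $\lambda$, so these are results on completeness and not on efficiency. Input bounds are not treated, nor is the unicycle of constant linear velocity, whose single control field is not bracket generating.

Several ingredients are known. Metrics graded by bracket length come from subelliptic analysis~\cite{NSW,CC}, and time-varying weights were used in the AGHF, to encode contacts, in~\cite{FLB}. Oscillating variations are the usual way to prove the Goh condition~\cite{AS}. That gradient flows avoid unstable equilibria is a familiar use of invariant manifolds~\cite{He,LSJR}. The new steps are Lemmas~\ref{lem:grading} and~\ref{lem:ramp}, which show that for our weights stability alone controls the costate along brackets of every length.

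\section{Preliminaries}

\noindent{\bf Notation.} The configuration space $M$ is a connected open subset of $\R^n$. We write $f_0=F_d$ and $f_1,\dots,f_m$ for the columns of $F$. All are smooth, and $[X,Y]=DY\,X-DX\,Y$. For a word $I$ in the letters $1,\dots,m$, of length $|I|$, the field $f_I$ is defined by $f_{iJ}=[f_i,f_J]$. By the Jacobi identity there are integers $n_{IJ}^K$, independent of the system, such that
\begin{equation}\label{jacobi}
[f_I,f_J]=\sum_{|K|=|I|+|J|}n_{IJ}^Kf_K .
\end{equation}
We often use the following fact. If vectors $b_I$ span $\R^n$ and $G^{-1}=\sum b_Ib_I^\top$, then
\begin{equation}\label{minrep}
\xi^\top G\xi=\min\Big\{|c|^2:\ \sum c_Ib_I=\xi\Big\},
\end{equation}
and the minimum is attained at $c_I=b_I^\top G\xi$.

\medskip\noindent{\bf Trajectory planning problem.} Assumption~A is in force throughout. Assumption~B is used only where stated.
\begin{description}
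\item[Assumption A] For some $r\ge2$, the fields $f_I$ with $|I|\le r$ span $\R^n$ at every point of $M$. The metric $\bar G=(\sum_{|I|\le r}f_If_I^\top)^{-1}$ is complete. Each of $f_0,\dots,f_m$, and each of their iterated brackets, is bounded for $\bar G$.
\item[Assumption B] The fields $f_0,\dots,f_m$ are real analytic.
\end{description}
We write $\|\cdot\|$ and $\dist$ for the norm and distance of $\bar G$. By~\eqref{minrep}, each iterated bracket is a combination of the $f_I$, $|I|\le r$, with bounded smooth coefficients. No rank is assumed constant. Examples are given in Sec.~\ref{sec:examples}. The letter $C$ denotes constants that depend only on the system and on $T$; they may change from line to line.

The {\bf integrated path} $\tilde x$ of a control $u$ is the solution of~\eqref{sys} with $\tilde x(0)=\xin$. If a curve starting at $\xin$ satisfies $\dot x=F_d+Fu+w$, then, for a fixed constant $C_*$,
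\begin{equation}\label{gronwall}
\max_{t}\dist(\tilde x(t),x(t))\le\int_0^T\exp\Big(C_*\int_t^T(1+|u|)\Big)\|w(t)\|\,dt .
\end{equation}
Indeed, the flow $\Phi_{t,t'}$ of $F_d+Fu$ is globally defined, by completeness. A covector $p$ transported by it satisfies $\frac d{dt}(p\cdot f_I)=p\cdot[F_d+Fu,f_I]$, so its dual norm changes at a relative rate at most $C_*(1+|u|)$. This bounds $\|D\Phi_{t,t'}\|$. The curve $t\mapsto\Phi_{t,t'}(x(t))$, $0\le t\le t'$, joins $\tilde x(t')$ to $x(t')$ with velocity $D\Phi_{t,t'}w(t)$, and~\eqref{gronwall} follows.

\medskip\noindent{\bf Almost every sketch.} Let $\X$ be the set of $H^2$ curves $[0,T]\to M$ from $\xin$ to $\xfi$. It is open in an affine space modeled on $\cH=H^2\cap H^1_0$. We call a subset of $\X$ {\bf thin} if it is a countable union of sets $N$, for each of which there is a nonempty open cone in $\cH$ containing no difference of two elements of $N$. The closure of such an $N$ meets each line with direction in the cone at most once. Hence thin sets are meagre. They are also null for every nondegenerate Gaussian measure, since the cone contains a Cameron--Martin direction. ``Almost every'' sketch means every sketch outside a thin set.

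If $\Psi:\X\to\X$ is $C^1$ and $D\Psi$ has dense range at every point, then preimages of thin sets are thin. To see this, fix $v_0$ and choose $\xi$ with $D\Psi(v_0)\xi$ in the cone of $N$. If $v,v'$ are near $v_0$ and $v'-v$ lies in a narrow cone around $\xi$, then $\Psi(v')-\Psi(v)$ lies in the cone of $N$. Countably many such neighborhoods cover $\X$.

\section{A graded flow for motion planning}

For a metric $G(t,x)$, define the Lagrangian and the action by
\[
L=\tfrac12(\dot x-F_d)^\top G(\dot x-F_d),\qquad \cA(x)=\int_0^TL\,dt .
\]
We use the AGHF in the form given in~\cite[Lemma~1]{LFB}:
\begin{equation}\label{aghf}
\frac{\partial x}{\partial s}=G^{-1}\Big(\frac d{dt}\frac{\partial L}{\partial\dot x}-\frac{\partial L}{\partial x}\Big),\qquad x(0,s)=\xin,\quad x(T,s)=\xfi .
\end{equation}
Its steady states are the critical points of $\cA$. We call a steady state {\bf stable} if the second variation of $\cA$ there is nonnegative.

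\medskip\noindent{\bf The method.} There are two parameters, $\lambda\ge1$ and $\mu\ge\max(1,1/T)$. A constant $\kappa\ge1000$, depending only on $m$ and $r$, will be fixed in Lemma~\ref{lem:grading}.
\begin{description}
\item[Step 1:] Set $\ell(t)=\lambda^{-1/2}e^{-\mu(T-t)}$ and
\begin{equation}\label{metric}
e_I=\kappa^{k(k-1)/2}\,\ell^k f_I\quad(k=|I|),\qquad G^{-1}=\ell^{-2}\sum_{|I|\le r}e_Ie_I^\top .
\end{equation}
\item[Step 2:] Retime the sketch $v\in\X$. With $\Phi_t$ the flow of $F_d$, put
\[
v_\mu(t)=\Phi_{t-\tau(t)}\big(v(\tau(t))\big),\qquad \tau(t)=T\,\frac{e^{2r\mu t}-1}{e^{2r\mu T}-1}.
\]
\item[Step 3:] Solve~\eqref{aghf} from $x(\cdot,0)=v_\mu$ up to $s=s_{\max}$.
\item[Step 4:] From $x=x(\cdot,s_{\max})$, extract the control $u=F^\top G(\dot x-F_d)$.
\end{description}
The control directions have weight $1$, as in~\cite{LFB}, and a bracket of length $k$ has weight $\kappa^{-k(k-1)}(\lambda e^{2\mu(T-t)})^{k-1}$. Without drift, Step~2 only reparametrizes the sketch.

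We record two estimates. Since $\ell\le1$,
\begin{equation}\label{compare}
C^{-1}\bar G\le G\le\ell^{-2(r-1)}\bar G .
\end{equation}
Next, let $\cE(v)=\int_0^T\|\dot v-F_d(v)\|^2dt$ be the {\bf energy} of the sketch. We have $\dot v_\mu-F_d=\dot\tau\,D\Phi_{t-\tau}(\dot v-F_d)(\tau)$, where $\|D\Phi_{t-\tau}\|\le C$ and $\dot\tau\,\ell^{-2(r-1)}\le C\mu\lambda^{r-1}$. Therefore
\begin{equation}\label{initial}
\cA(v_\mu)\le C\mu\lambda^{r-1}\cE(v).
\end{equation}

\subsection{On the convergence of the flow}

Call $\cA$ {\bf proper} if the curves in each of its sublevel sets are bounded in $H^1$ and stay in a compact subset of the configuration space. By~\eqref{compare} and Assumption~A, the action of~\eqref{metric} is proper.

\begin{lemma}\label{lem:flow}
Let the drift and the metric be real analytic and let $\cA$ be proper. Every solution of~\eqref{aghf} starting in $\X$ exists for all $s\ge0$, has nonincreasing action, and converges in $H^2$ to a steady state. The limit is stable for almost every initial curve. Preimages of thin sets under the map $\Psi:x(\cdot,0)\mapsto x(\cdot,1)$ are thin.
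\end{lemma}

\begin{proof}
\emph{Existence.} The equation has the form $x_s=\ddot x+\Gamma(t,x,\dot x)$, with $\Gamma$ smooth and of degree two in $\dot x$. The map $x\mapsto\Gamma$ is smooth from $\X$ to $H^{1/4}$, the domain of the power $1/8$ of the Dirichlet Laplacian. Semilinear theory~\cite[Ch.~3]{He} gives local solutions in $\X$ that depend smoothly on the initial curve. Along them $\frac d{ds}\cA=-\int x_s^\top Gx_s\,dt$, so they stay bounded in $H^1$ with values in a compact set. By interpolation,
\[
\|\Gamma\|_{L^2}\le C'(1+\|x\|_{H^{5/4}}^2)\le C''(1+\|x\|_{H^{7/4}}^{2/3}).
\]
The exponent is less than one, so variation of constants bounds $x$ in $H^{7/4}$, uniformly in $s$. Then $\Gamma$ is bounded in $H^{1/4}$. The same formula now bounds $x$ in $H^2$, and in $H^{17/8}$ for $s\ge1$. Thus the solution is global and precompact in $\X$. Its limit set is connected and consists of steady states.

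\emph{Convergence.} The $L^2$-gradient $\nabla\cA:\X\to L^2$ is analytic, and its derivative at a steady state $x^*$ is Fredholm of index zero. Under these conditions the {\L}ojasiewicz--Simon inequality~\cite{Si,FM} states that
\[
|\cA(x)-\cA(x^*)|^{1-\vartheta}\le C'\|\nabla\cA(x)\|_{L^2}
\]
in an $H^2$-neighborhood of $x^*$, for some $\vartheta\in(0,\frac12]$. Take $x^*$ in the limit set. Near it, $\|x_s\|_{L^2}\le-C''\frac d{ds}(\cA-\cA(x^*))^\vartheta$. Together with precompactness, this gives convergence to $x^*$.

\emph{Preimages.} It suffices to show that $D\Psi$ has dense range. The linearized equation is $\zeta_s=\ddot\zeta+B_1\dot\zeta+B_0\zeta$, with $B_0,B_1$ bounded in $H^1$. Let $\mathcal U(s,s')$ be its evolution operator. After reversing $s$, solutions of the adjoint Dirichlet problem satisfy $\|\varphi_s-\ddot\varphi\|_{L^2}\le C'\|\varphi\|_{H^1}$. By backward uniqueness~\cite{BT}, such a solution that vanishes at one time vanishes at all earlier times. Hence $\mathcal U(s',0)\cH$ is dense in $L^2$ for $0<s'<1$. Since $\mathcal U(1,s'):L^2\to\cH$ is continuous, the closure of the range of $D\Psi=\mathcal U(1,0)$ contains $\mathcal U(1,s')\zeta$ for every $\zeta\in\cH$. Letting $s'\to1$ shows that it contains $\zeta$.

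\emph{Stability.} At a steady state $x^*$, the linearized operator is self-adjoint for the inner product $\int\zeta^\top G\zeta$ and has compact resolvent. If $x^*$ is not stable, $D\Psi(x^*)$ therefore has an eigenvalue larger than one. There are then an invariant splitting $\cH=\cH_+\oplus\cH_-$ with $\cH_+\ne0$, an equivalent norm, and numbers $\alpha_+>\alpha_->1$, such that $D\Psi(x^*)$ expands $\cH_+$ by at least $\alpha_+$ and has norm at most $\alpha_-$ on $\cH_-$.

Consider two orbits of $\Psi$ that stay in a small ball around $x^*$. If their difference lay in the open cone $|\zeta_+|>|\zeta_-|$, it would remain there and grow geometrically, which is impossible. So the points whose orbits stay in this ball form a thin set. Countably many such balls cover the steady states that are not stable. An orbit converging to one of these states eventually stays in one of the balls, and its initial curve thus lies in a countable union of preimages of thin sets.
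\end{proof}

Analyticity served only to prove convergence. For smooth data, Sard's theorem applied to the map from initial costate to final state shows that, for Lebesgue almost every $\xfi$, the steady states are isolated. Convergence then follows from the connectedness of the limit set. For given parameters, Theorems~\ref{thm:main} and~\ref{thm:exact} thus hold without Assumption~B for almost every $\xfi$.

\subsection{On stable steady states}

We use the time $\theta=\mu t$ and write a prime for $d/d\theta$, so that $\ell'=\ell$. Along a curve, put
\[
p=G(\dot x-F_d),\qquad q=\frac p{\mu\ell^2},\qquad y_I=q\cdot e_I .
\]
This defines $y_I$ for all words. Let $y=(y_I)_{|I|\le r}$ and $y^{(k)}=(y_I)_{|I|=k}$. Let $\nu=1/\mu$ if there is a drift, and $\nu=0$ otherwise. Then $x'=V(\theta,x)$, where
\[
V=\nu f_0+\sum_{|I|\le r}y_I(\theta)e_I .
\]
The extracted control, the slip and the action are
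\begin{equation}\label{dictionary}
u=\mu\ell\,y^{(1)},\qquad w=\mu\sum_{2\le|I|\le r}y_Ie_I,\qquad \cA=\frac\mu2\int\ell^2|y|^2d\theta .
\end{equation}
In brackets involving $V$, the coefficients $y_I(\theta)$ are constants. By~\eqref{jacobi},
\begin{equation}\label{brackets}
[e_I,e_J]=\kappa^{-|I||J|}\sum_Kn_{IJ}^Ke_K,\qquad [e_i,e_J]=\kappa^{-|J|}e_{iJ}.
\end{equation}
Put $\delta=\ell+\nu\ell^{1-r}$. By Assumption~A, each of the fields
\begin{equation}\label{small}
e_K\quad(r<|K|\le3r),\qquad \nu[f_0,e_I],\qquad \nu[e_J,[f_0,e_I]]\quad(|I|,|J|\le r)
\end{equation}
is a combination of the $e_I$, $|I|\le r$, with smooth coefficients bounded by $C\delta$.

A steady state solves Hamilton's equations for $p\cdot F_d+\frac12p^\top G^{-1}p$, so $p'=-(DV)^\top p$. For a time-dependent vector field $Z$ this gives
\[
(p\cdot Z)'=p\cdot\cD Z,\qquad\text{where }\ \cD Z:=\partial_\theta Z+[V,Z].
\]
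Taking $Z=e_I$ with $|I|\le r$, we obtain
\begin{align}
y_I'&=(|I|-2)y_I+\sum_{|J|\le r}y_J\,q\cdot[e_J,e_I]+\nu q\cdot[f_0,e_I]\label{exact}\\
&=(|I|-2)y_I+\sum_{|K|=|I|+|J|\le r}\kappa^{-|I||J|}n_{JI}^K\,y_Jy_K+O\big(\delta(|y|+|y|^2)\big).\label{model}
\end{align}
When~\eqref{exact} is multiplied by $y_I$ and summed, the middle terms cancel by antisymmetry:
\begin{equation}\label{energy}
\tfrac12(|y|^2)'=\sum_{k=1}^r(k-2)|y^{(k)}|^2+O(\delta|y|^2).
\end{equation}
In particular $|(\log|y|)'|\le r$ where $\delta$ is small, unless $y\equiv0$.

Stability will be used only through the next inequality.

\begin{lemma}\label{lem:second}
Let $x$ be a stable steady state. Let $Z(\theta,\cdot)$ be a smooth vector field and let $\eta=(\eta_I(\theta))_{|I|\le r}$ be smooth, both vanishing for $\theta$ near $0$ and $\mu T$. Suppose that the field $E=\sum\eta_Ie_I$ agrees with $\cD Z$ at the point $x(\theta)$, for every $\theta$. Then
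\begin{equation}\label{second}
\int\ell^2\big(|\eta|^2+q\cdot[Z,\cD Z-2E]\big)\,d\theta\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $x_\alpha(\theta)$ be the image of $x(\theta)$ under the flow of $Z(\theta,\cdot)$ for time $\alpha$. Then $x_\alpha'=V_\alpha(x_\alpha)$, where $V_0=V$ and $\partial_\alpha V_\alpha=\partial_\theta Z+[V_\alpha,Z]$. Thus
\[
V_\alpha=V+\alpha\cD Z-\tfrac12\alpha^2[Z,\cD Z]+O(\alpha^3).
\]
The field $\cD Z-E$ vanishes at $x$, so its value at $x_\alpha$ is $\alpha[Z,\cD Z-E](x)+O(\alpha^2)$. It follows that
\[
x_\alpha'-\nu f_0(x_\alpha)=\sum(y_I+\alpha\eta_I)e_I(x_\alpha)+\tfrac12\alpha^2[Z,\cD Z-2E](x)+O(\alpha^3).
\]
By~\eqref{minrep}, and since $G(x'-\nu f_0)=\ell^2q$,
\[
\cA(x_\alpha)\le\frac\mu2\int\ell^2\big(|y+\alpha\eta|^2+\alpha^2q\cdot[Z,\cD Z-2E]\big)d\theta+O(\alpha^3),
\]
with equality at $\alpha=0$. Stability gives $\cA(x_\alpha)\ge\cA(x)+O(\alpha^3)$. Hence on the right the coefficient of $\alpha$ vanishes and that of $\alpha^2$ is nonnegative.
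\end{proof}

The next lemma is the purpose of the grading: on a stable steady state, the control bounds all the components of $y$.

\begin{lemma}\label{lem:grading}
There are $\kappa=\kappa(m,r)$ and constants $\delta_0,C_0>0$ such that, for every stable steady state and every interval $\Theta\subset[0,\mu T]$ of length one on which $\delta\le\delta_0$,
\[
\max_\Theta|y|^2\le C_0\Big(1+\int_\Theta|y^{(1)}|^2d\theta\Big).
\]
\end{lemma}

\begin{proof}
In this proof $c$ denotes constants that depend only on $m$ and $r$, and not on $\kappa$. We choose $\kappa$ large first, and then $\delta_0$ small. Put
\[
\Omega=\max_{2\le|K|\le r}\kappa^{1-|K|}|y_K| .
\]
\emph{Claim. If $\omega:=\Omega(\theta_0)\ge\kappa$ and $\Theta_0\subset\Theta$ is an interval of length $100/\omega$ containing $\theta_0$, then $|y^{(1)}|>\omega$ somewhere on $\Theta_0$.}

Suppose that $|y^{(1)}|\le\omega$ on $\Theta_0$. Wherever $\Omega\le2\omega$ on $\Theta_0$, we have $|y|\le C\omega$, so $q$ pairs with each field in~\eqref{small} to at most $\omega$ in absolute value. There, by~\eqref{brackets},
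\begin{equation}\label{bounds}
|y_K|\le2\kappa^{|K|-1}\omega,\qquad |q\cdot[e_I,e_J]|\le c\,\kappa^{|I|+|J|-1-|I||J|}\omega\le c\,\omega,
\end{equation}
for $|K|\le3r$ and $|I|+|J|\le3r$. If $2\le k=|I|\le r$, then~\eqref{exact} gives
\[
|\kappa^{1-k}y_I'|\le c\,\omega+c\,\omega^2\sum_{l=1}^r\kappa^{2l-1-kl}\le c\,\omega^2/\kappa .
\]
For large $\kappa$, a continuity argument shows that each of these $\kappa^{1-k}y_I$ varies by at most $\omega/2$ on $\Theta_0$. So~\eqref{bounds} holds on all of $\Theta_0$. If the word $iJ$ attains the maximum at $\theta_0$, then $q\cdot[e_i,e_J]=\kappa^{-|J|}y_{iJ}$ has constant sign and absolute value at least $\omega/2$ on $\Theta_0$. In particular $J$ is not the word $i$.

Choose a smooth $\chi\ge0$, not identically zero and supported in the interior of $\Theta_0$, with $\int\chi'^2\le10^{-3}\omega^2\int\chi^2$. This is possible since $\pi^2<10$. Put
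\[
(z_1,z_2)=\chi\,\big(\cos(\omega\theta/8),\pm\sin(\omega\theta/8)\big),\qquad Z=z_1e_i+z_2e_J,\qquad Z_1=z_1'e_i+z_2'e_J ,
\]
with the sign chosen so that
\[
q\cdot[Z,Z_1]=(z_1z_2'-z_2z_1')\,q\cdot[e_i,e_J]\ge\chi^2\omega^2/16 .
\]
We have $\cD Z=Z_1+S$, where $S=z_1\cD e_i+z_2\cD e_J$ and
\[
\cD e_I=|I|e_I+\sum_{|J'|\le r}y_{J'}[e_{J'},e_I]+\nu[f_0,e_I].
\]
Here $|y_{J'}|\kappa^{-|J'||I|}\le2\omega/\kappa$. So, apart from the drift brackets, $S$ is a combination of the $e_K$, $|K|\le2r$, with coefficients that depend only on $\theta$ and are at most $c\chi\omega/\kappa$. By~\eqref{small}, $S$ agrees at $x(\theta)$ with a field $\hat S=\sum_{|I|\le r}s_I(\theta)e_I$ with $|s|\le c\chi\omega/\kappa$. By~\eqref{bounds},
\[
|q\cdot[Z,S]|+|q\cdot[Z,\hat S]|\le c\chi^2\omega^2/\kappa .
\]
Apply Lemma~\ref{lem:second} with $E=Z_1+\hat S$. Then $\cD Z-2E=-Z_1+S-2\hat S$ and $|\eta|^2\le2|z'|^2+2|s|^2$. For large $\kappa$,
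\[
|\eta|^2+q\cdot[Z,\cD Z-2E]\le2\chi'^2+\Big(\frac1{32}-\frac1{16}+\frac c\kappa\Big)\chi^2\omega^2\le2\chi'^2-\frac{\chi^2\omega^2}{64}.
\]
The weight $\ell^2$ varies by a factor less than $2$ on $\Theta_0$, and $4\cdot10^{-3}<1/64$. The integral in~\eqref{second} is therefore negative, a contradiction. This proves the claim.

Now let $Y=\min_\Theta|y|$, so that $\max_\Theta|y|\le e^rY$. We may assume that $Y$ exceeds any given constant. At each point of $\Theta$, either $|y^{(1)}|\ge Y/2$ or $\Omega\ge Y/C$. By the claim there is a constant $C'$ such that every subinterval of length $C'/Y$ contains a point where $|y^{(1)}|\ge Y/C'$. By~\eqref{model}, $|y'|\le CY^2$. Hence $|y^{(1)}|\ge Y/(2C')$ on a fixed fraction of every such subinterval, and $\int_\Theta|y^{(1)}|^2\ge Y^2/C$.
\end{proof}

The same proof applies to the time-invariant metric obtained by taking $\ell\equiv\lambda^{-1/2}$, with $\theta=t/T$; the terms coming from $\ell'$ are then absent. Without drift and for large $\lambda$, it shows that every stable steady state of that metric satisfies
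\[
\int_0^T\|w\|^2dt\le\frac C\lambda\Big(\frac1\lambda+\int_0^T|u|^2dt\Big).
\]
So grading alone excludes traps with bounded controls. The exponential factor in $\ell$ deals with large controls, through the following lemma. Put $b=\sqrt{5C_0}$.

\begin{lemma}\label{lem:ramp}
There are constants $\delta_1\in(0,\delta_0]$ and $C_1$ with the following property. If a stable steady state has $|y(\theta_1)|\le b$, and $\delta\le\delta_1$ on $[\theta_1,\mu T]$, then $|y|\le C_1$ on $[\theta_1,\mu T]$.
\end{lemma}

\begin{proof}
We show that, for some $\delta_1$ and $\Delta$, no stable steady state has an interval of length $\Delta$ on which $\delta\le\delta_1$ and $|y|\ge b$, with $|y|=b$ at the left end. The lemma then follows from~\eqref{energy}, with $C_1=be^{r\Delta}$.

Suppose instead that there are such intervals with $\Delta\to\infty$ and $\delta_1\to0$; the parameters and end-points may vary along the sequence. Translate the intervals to start at $0$. Then $b\le|y|\le be^{r\theta}$. By~\eqref{model}, a subsequence converges locally uniformly to a function $y$ on $[0,\infty)$ that satisfies $|y|\ge b$ and solves~\eqref{model} and~\eqref{energy} without error terms. Lemma~\ref{lem:grading} passes to the limit. Since $|y|^2\ge5C_0$, it gives
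\begin{equation}\label{fraction}
\int_\theta^{\theta+1}\frac{|y^{(1)}|^2}{|y|^2}\ge\frac4{b^2}\qquad\text{for all }\theta\ge0 .
\end{equation}
Let $k$ be the largest index for which $y^{(k)}$ is not identically zero. For $|I|=k$, each quadratic term of~\eqref{model} contains a factor $y_K$ with $|K|>k$, and so vanishes. Thus
\[
y^{(k)}(\theta)=e^{(k-2)\theta}y^{(k)}(0),\qquad y^{(k)}(0)\ne0 .
\]
If $k=1$, then $y\to0$, which contradicts $|y|\ge b$. If $k\ge2$, then~\eqref{energy} gives
\[
(\log|y|)'\le k-2-|y^{(1)}|^2/|y|^2 .
\]
By~\eqref{fraction}, $e^{-(k-2)\theta}|y|\to0$. This contradicts $|y|\ge|y^{(k)}|$.
\end{proof}

\subsection{On guarantees for motion planning}

We now show that stable steady states are nearly admissible. The action bound $R$ below is arbitrary, and neither $\lambda_0$ nor $C$ depends on it. The reader may take $a=R$; smaller values are needed only for Theorem~\ref{thm:exact}.

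\begin{theorem}\label{thm:landscape}
Under Assumption~A there are constants $\lambda_0$ and $C$ with the following property. Let $\lambda\ge\lambda_0$, $R\ge1$ and $\lambda^{-1/2}\le a\le R$. If $\mu$ is large enough in terms of $\lambda$ and $R$, then for any end-points, every stable steady state with $\cA\le\mu a^2/2$ satisfies
\begin{equation}\label{slipbound}
|y^{(k)}|\le Ce^{\mu(T-t)/4}\qquad(2\le k\le r),
\end{equation}
and the integrated path of its extracted control satisfies
\begin{equation}\label{errorbound}
\max_t\dist(\tilde x(t),x(t))\le C/\lambda .
\end{equation}
If $F_d=0$, it suffices that $\mu T\ge C_R(a\sqrt\lambda)^{16r}$, where $C_R$ depends only on $R$, $T$ and the system.
\end{theorem}

\begin{proof}
Put $\eps=\lambda^{-1/2}$ and $\sigma=\mu(T-t)$, so that $\ell=\eps e^{-\sigma}$. By~\eqref{dictionary},
\begin{equation}\label{budget}
\int_0^{\mu T}\ell^2|y|^2d\sigma\le a^2 .
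\end{equation}
Choose $\lambda_0$ so that $\eps\le\min(1,\delta_1/2)$. Our aim is to find a time at which $|y|\le b$, so that Lemma~\ref{lem:ramp} applies. Several times we require $\nu$ to be small in terms of $\lambda$ and $R$. These requirements are void without drift.

\emph{Growth of the costate.} Let $\rho=\min(a,1)\ge\eps$, and put
\[
P_I=\mu^{-1}\rho^{|I|-2}\,p\cdot f_I,\qquad P=\big|(P_I)_{|I|\le r}\big| .
\]
Then $y_I=\kappa^{k(k-1)/2}(\ell/\rho)^{k-2}P_I$ for $|I|=k$. In particular $|y^{(k)}|\le CP$ for $2\le k\le r$. By Assumption~A, $|P_K|\le CP$ for $|K|\le2r$. From $(p\cdot f_I)'=p\cdot[V,f_I]$ we get
\[
|P'|\le C\big(\ell|y|/\rho+\nu\rho^{1-r}\big)P .
\]
By~\eqref{budget} there is a $\sigma\in[0,1]$ with $\ell|y|\le a$, and there $P\le C(a/\eps)^{r-1}$. Also $\int_0^\sigma\ell|y|/\rho\le R\sqrt\sigma$. So for $\sigma\ge1$ and small $\nu$,
\[
P(\sigma)\le C(a/\eps)^{r-1}e^{CR\sqrt\sigma+\sigma/16}\le C_R'(a/\eps)^{r-1}e^{\sigma/8}.
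\]
Define $\sigma_1$ by $e^{\sigma_1/8}=C_R'(a/\eps)^{r-1}$. By enlarging $C_R'$, we can make $\sigma_1$ exceed any given constant depending on $R$. Then
\begin{equation}\label{Pbound}
P(\sigma)\le e^{\sigma/4}\qquad\text{for }\sigma\ge\sigma_1 .
\end{equation}

\emph{An interval on which the control is small.} Let $U=\ell|y^{(1)}|=|u|/\mu$, the norm of the vector $(\rho P_i)_{i\le m}$. In the derivative of $U^2$, the terms containing $p\cdot[f_j,f_i]$ with $i,j\ge1$ cancel by antisymmetry. The remaining terms come from words $J$ with $|J|\ge2$ and from the drift. For $\sigma\ge\sigma_1$ they give, almost everywhere,
\[
|U'|\le C\ell^2P^2/\rho+C\nu\rho^{2-r}P\le C\ell e^{-\sigma/2}+C\nu\eps^{2-r}e^{\sigma/4}.
\]
Put $\Lambda=a^2/\ell(\sigma_1+1)^2$, where $\ell$ is viewed as a function of $\sigma$, and require
\begin{equation}\label{room}
\mu T\ge\sigma_1+1+\Lambda .
\end{equation}
By~\eqref{budget} there is a $\sigma_2\in[\sigma_1+1,\sigma_1+1+\Lambda]$ with $U(\sigma_2)\le\ell(\sigma_1+1)$. Integrating from $\sigma_2$, we find for $\sigma\in[\sigma_1,\sigma_1+1]$ that
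\[
U(\sigma)\le\ell(\sigma)+C\ell(\sigma)e^{-\sigma_1/2}+C\nu\eps^{2-r}e^{(\sigma_1+1+\Lambda)/4}\le2\ell(\sigma),
\]
provided that $\sigma_1$ is large and $\nu$ is small. So $|y^{(1)}|\le2$ on this interval.

\emph{Use of stability.} For small $\nu$ we have $\delta\le\delta_1$ on $0\le\sigma\le\sigma_1+1$. Lemma~\ref{lem:grading} gives $|y|\le b$ at $\sigma_1$, and Lemma~\ref{lem:ramp} gives $|y|\le C_1$ for $0\le\sigma\le\sigma_1$. Together with~\eqref{Pbound}, this proves~\eqref{slipbound}.

\emph{The error.} We have $\int_t^T|u|=\int_0^\sigma U$. This is at most $C_1\eps$ for $\sigma\le\sigma_1$, and at most $R\sqrt\sigma$ for every $\sigma$. Taking $\sigma_1\ge(4C_*R)^2$, we get $\exp(C_*\int_t^T|u|)\le Ce^{\sigma/4}$ for every $\sigma$. By~\eqref{dictionary} and~\eqref{slipbound}, $\|w\|\le C\mu\ell^2e^{\sigma/4}$. The right side of~\eqref{gronwall} is therefore at most $C\eps^2\int_0^\infty e^{-3\sigma/2}d\sigma$, which proves~\eqref{errorbound}.

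Without drift, the only requirement on $\mu$ is~\eqref{room}. Its right side is at most $C_R(a/\eps)^{2+16(r-1)}\le C_R(a/\eps)^{16r}$.
\end{proof}

We can now state the guarantee for Steps~1--4.

\begin{theorem}\label{thm:main}
Let Assumptions~A and~B hold, and let $\lambda\ge\lambda_0$ and $B>0$. There is a $\mu_0=\mu_0(\lambda,B)$ such that the following holds for all $\mu\ge\mu_0$ and all $\xin,\xfi\in M$. For almost every sketch $v$ with $\cE(v)\le B$, the flow in Step~3 converges, and for all sufficiently large $s_{\max}$ the control of Step~4 satisfies
\[
\dist(\tilde x(T),\xfi)\le C/\lambda .
\]
The constant $C$ depends only on the system and on $T$.
\end{theorem}

\begin{proof}
By~\eqref{initial} there is an $R\ge1$, depending on $\lambda$ and $B$ but not on $\mu$, such that $\cA(v_\mu)\le\mu R^2/2$. Take $\mu_0$ from Theorem~\ref{thm:landscape} with $a=R$. The map $v\mapsto v_\mu$ is a diffeomorphism of $\X$. By Lemma~\ref{lem:flow}, for almost every $v$ the flow converges in $H^2$ to a stable steady state, whose action is at most $\mu R^2/2$. This limit satisfies~\eqref{errorbound}. The extracted controls converge uniformly as $s_{\max}\to\infty$, and hence so do their integrated paths.
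\end{proof}

Theorem~\ref{thm:main} gives no bound on the control that is uniform in the tolerance. Without drift, such a bound is obtained by raising the weights during the run. For $j=0,1,2,\dots$, put
\[
\mu_j=\mu+j,\qquad\lambda_j=\lambda(\mu_j/\mu)^{1+\gamma},\qquad\gamma=\frac1{8r},
\]
and let $\ell_j$, $G_j$ and $\cA_j$ correspond to these parameters. Start from $v_\mu$. In {\bf stage $j$}, run the AGHF of $G_j$ from the current curve, and stop at the first positive integer $s$ at which
\begin{equation}\label{test}
\cA_{j+1}(x)<\cA_j(x)+\lambda/\lambda_j .
\end{equation}
Let $u^j$ be the control extracted, using $G_j$, at the end of stage $j$.

\begin{theorem}\label{thm:exact}
Let Assumptions~A and~B hold, and let $F_d=0$. There is a constant $\lambda_1$ such that the following holds for $\lambda\ge\lambda_1$, $B>0$, $\mu$ large enough in terms of $\lambda$ and $B$, and all $\xin,\xfi\in M$. For almost every sketch with $\cE(v)\le B$, every stage ends. The controls $u^j$ are bounded in $L^2$, their final errors are $O(\lambda_j^{-1/2})$ as $j\to\infty$, and each of their weak limit points steers~\eqref{sys} exactly from $\xin$ to $\xfi$.
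\end{theorem}

\begin{proof}
We have $\sum_j\lambda/\lambda_j\le1+\mu/\gamma\le(1+8r)\mu$. The action does not increase within a stage. By~\eqref{initial} and~\eqref{test}, there is therefore an $R\ge1$, depending on $\lambda$ and $B$ but not on $\mu$, such that
\[
\cA_j\le\mu R^2/2=\mu_ja_j^2/2,\qquad a_j:=R\sqrt{\mu/\mu_j},
\]
throughout every stage $j$ that is reached. Here $a_j\le R$ and $a_j\sqrt{\lambda_j}=R\sqrt\lambda\,(\mu_j/\mu)^{\gamma/2}\ge1$. Moreover,
\[
\big(a_j\sqrt{\lambda_j}\big)^{16r}=\big(R\sqrt\lambda\big)^{16r}\mu_j/\mu .
\]
So if $\mu T\ge C_R(R\sqrt\lambda)^{16r}$, then Theorem~\ref{thm:landscape} applies at every stage.

Let $x$ be a stable steady state of stage $j$ with $\cA_j\le\mu R^2/2$, and put $\sigma=\mu_j(T-t)$. Then
\[
0\le\log(\ell_j/\ell_{j+1})\le(1+\sigma)/\mu_j\le1+T .
\]
We use the decomposition of $\dot x$ from stage $j$ in the formula~\eqref{minrep} for $G_{j+1}$. By~\eqref{slipbound},
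\begin{align*}
\cA_{j+1}(x)-\cA_j(x)&\le\frac{\mu_j}2\int\ell_j^2\sum_{k=2}^r\Big(\big(\ell_j/\ell_{j+1}\big)^{2k-2}-1\Big)|y^{(k)}|^2d\sigma\\
&\le\frac C{\lambda_j}\int_0^\infty(1+\sigma)e^{-3\sigma/2}d\sigma .
\end{align*}
For large $\lambda_1$, the curve $x$ therefore satisfies the strict inequality~\eqref{test}, and so do all curves near it in $H^2$.

It follows that if stage $j$ never ends, its flow converges to a steady state that is not stable. By Lemma~\ref{lem:flow}, the stage then started in a thin set. Its starting curve is the image of $v_\mu$ under one of countably many compositions of the maps $\Psi$ of earlier stages. Hence $v$ lies in a thin set.

For all other sketches, \eqref{dictionary} gives $\int|u^j|^2\le\mu R^2$ and $\int\|w^j\|^2\le C\mu R^2/\lambda_j$, where $w^j$ is the slip. The error bound follows from~\eqref{gronwall}. The integrated paths stay in a compact set and are bounded in $H^1$, and~\eqref{sys} is linear in $u$. So along any weakly convergent subsequence of controls, they converge uniformly to the integrated path of the limit. That path ends at $\xfi$.
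\end{proof}

\section{Beyond kinematic systems}

In~\cite{LFB}, inertia is modeled by making the control a state. This gives the {\bf dynamic extension}
\begin{equation}\label{dyn}
\dot x=F_d(x)+F(x)u,\qquad\dot u=\hat u,
\end{equation}
with input $\hat u$ and prescribed states $(\xin,\uin)$ and $(\xfi,\ufi)$. Its control fields commute, so it does not itself satisfy Assumption~A. We show that it is enough for~\eqref{sys} to do so.

With $G$ as in~\eqref{metric} and $0<\beta<1$, put $G_\beta^{-1}=G^{-1}-(1-\beta)FF^\top$ and
\[
L_\beta=\tfrac12(\dot x-F_d-Fu)^\top G_\beta(\dot x-F_d-Fu)+\tfrac12|\beta\dot u+u|^2 .
\]
This is the AGHF Lagrangian for the metric $\operatorname{diag}(G_\beta,\beta^2I)$ and the drift $(F_d+Fu,-u/\beta)$, which is the drift of~\eqref{dyn} after a damping feedback. Let $\cA_\beta$ be its action. From a curve $(x,u)$ we extract the input $\hat u=\dot u$.

\begin{theorem}\label{thm:dyn}
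Let~\eqref{sys} satisfy Assumptions~A and~B. Fix $\lambda$, $\mu$ and $a=R$ as in Theorem~\ref{thm:landscape}, and fix the boundary states. For all sufficiently small $\beta$, and almost every initial curve with $\cA_\beta<\mu R^2/2$, the AGHF of $L_\beta$ converges. For large $s_{\max}$, the extracted input steers~\eqref{dyn} to a state $(\tilde x(T),\ufi)$ with $\dist(\tilde x(T),\xfi)\le C/\lambda$.

Moreover, each $x\in\X$ with $\cA(x)<\mu R^2/2$ has a lift $(x,u^\beta)$ with $\cA_\beta<\mu R^2/2$ once $\beta$ is small. For $R$ chosen according to~\eqref{initial}, this applies to the retimed sketch.
\end{theorem}

\begin{proof}
We have
\[
\int|\beta\dot u+u|^2=\int\big(|u|^2+\beta^2|\dot u|^2\big)+\beta\big(|\ufi|^2-|\uin|^2\big),
\]
and $G_\beta\ge G$. Hence $\cA_\beta$ is proper and Lemma~\ref{lem:flow} applies. Take any sequence $\beta\to0$ and stable steady states $(x,u)$ with $\cA_\beta\le\mu R^2/2$. We show that, along a subsequence, $u$ converges in $L^2$ to a control whose final error obeys~\eqref{errorbound}. For small $\beta$ all such steady states then have at most twice that error, and the first assertion follows as in Theorem~\ref{thm:main}.

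Along the sequence, $u$ is bounded in $L^2$, and $x$ is bounded in $H^1$ with values in a compact set. With $p=G_\beta(\dot x-F_d-Fu)$, the Euler--Lagrange equations are
\begin{equation}\label{dynEL}
\dot x=\mu V^\beta(x),\qquad\dot p=-\mu(DV^\beta)^\top p,\qquad u-\beta^2\ddot u=F^\top p .
\end{equation}
Here
\[
\mu V^\beta=f_0+\sum_{i=1}^m(u_i+\beta\,p\cdot f_i)f_i+\ell^{-2}\sum_{2\le|I|\le r}(p\cdot e_I)e_I ,
\]
with the coefficients regarded as functions of time. They are bounded in $L^2$ by the action bound. So $p/\max|p|$ is bounded in $H^1$, and a subsequence converges uniformly to some $\bar p\not\equiv0$. If $\max|p|\to\infty$, then $\bar p\cdot f_I=0$ for $2\le|I|\le r$, and the last equation in~\eqref{dynEL}, read in distributions, gives $F^\top\bar p=0$. This contradicts Assumption~A. Thus $p$ is bounded.

The maximum principle now bounds $u$, so $x$ and $p$ are uniformly Lipschitz. The function $u$ is the convolution of a Lipschitz extension of $F^\top p$ with $e^{-|t|/\beta}/(2\beta)$, plus bounded multiples of $e^{-t/\beta}$ and $e^{-(T-t)/\beta}$. Along a subsequence, therefore, $(x,p)\to(x^*,p^*)$ uniformly, and $u\to F^\top p^*$ in $L^2$ and locally uniformly in $(0,T)$. Also $\dot u$ is locally bounded, uniformly in $\beta$. Passing to the limit in~\eqref{dynEL} and in the action shows that $x^*$ is a steady state for $G$, with costate $p^*$ and $\cA(x^*)\le\mu R^2/2$.

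It remains to verify~\eqref{second} for $x^*$, since this is the only consequence of stability used in Theorem~\ref{thm:landscape}. Let $Z$ and $\eta$ be as in Lemma~\ref{lem:second} for $x^*$. Correct $\eta$ by the minimal coefficients in~\eqref{minrep} to obtain $\eta^\beta$ with
\[
\sum\eta_I^\beta e_I=\partial_\theta Z+[V^\beta,Z]\quad\text{along }x .
\]
The $\eta^\beta$ are uniformly Lipschitz, have a common compact support, and converge uniformly to $\eta$. Vary $x$ by the flow of $Z$, and replace $u_i$ by $u_i+\alpha\mu\ell\eta_i^\beta$. The computation of Lemma~\ref{lem:second}, with the slip along the $f_i$ left unchanged, gives~\eqref{second} for $(x,p,V^\beta,\eta^\beta)$ with one additional term. That term comes from $\beta^2|\dot u|^2$ and is $O(\beta^2)$. Letting $\beta\to0$ gives~\eqref{second} for $x^*$.

For the last assertion, let $u^0\in H^1$ be the control extracted from $x$. Modify it on intervals of length $\beta^{3/2}$ at both ends, and smooth it. This gives $u^\beta\in H^2$ with the prescribed boundary values, $\|u^\beta-u^0\|_{L^2}^2=O(\beta^{3/2})$ and $\|\dot u^\beta\|_{L^2}^2=O(\beta^{-3/2})$. By~\eqref{minrep},
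\[
2L_\beta\le2L-|u^0|^2+\beta^{-1}|u^\beta-u^0|^2+|\beta\dot u^\beta+u^\beta|^2 .
\]
Hence $\cA_\beta(x,u^\beta)\le\cA(x)+o(1)$.
\end{proof}

\section{Applications and examples}\label{sec:examples}

\subsection{The kinematic car}

In chained form, the car is the driftless system on $\R^4$ with
\[
f_1=\partial_1+x_2\partial_3+x_3\partial_4,\qquad f_2=\partial_2 .
\]
With the complementary directions $F_c=(\partial_3,\partial_4)$, the method of~\cite{LFB} uses
\begin{equation}\label{car}
2L=\dot x_1^2+\dot x_2^2+\lambda(\dot x_3-x_2\dot x_1)^2+\lambda(\dot x_4-x_3\dot x_1)^2 .
\end{equation}
These weights do not work for almost every sketch.

\begin{proposition}\label{prop:trap}
Let $T=1$, $\xin=0$ and $\xfi=(0,1,0,-1)$. For every $\lambda>0$, the curve $x^*(t)=(0,t,0,-t)$ is a steady state of the AGHF of~\eqref{car} and attracts a nonempty open set of sketches, which may depend on $\lambda$. Its integrated path ends at $(0,1,0,0)$.
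\end{proposition}

\begin{proof}
Let $\xi\in\cH$ and $\zeta=\dot\xi_3-t\dot\xi_1$. The linear terms of $2\cA(x^*+\xi)$ are $\int(2\dot\xi_2-2\lambda\dot\xi_4)=0$. The quadratic terms are
\[
\int\dot\xi_1^2+\dot\xi_2^2+\lambda\big(\zeta^2+2\xi_3\dot\xi_1+\dot\xi_4^2\big).
\]
Integration by parts gives $\int2\xi_3\dot\xi_1=\int(\xi_1^2-2\zeta\xi_1)$. So the quadratic terms equal
\[
\int\dot\xi_1^2+\dot\xi_2^2+\lambda(\zeta-\xi_1)^2+\lambda\dot\xi_4^2 ,
\]
which is positive for $\xi\ne0$. All eigenvalues of the linearized operator are thus negative, and $x^*$ is asymptotically stable~\cite[Ch.~5]{He}. The extracted control is $u=(0,1)$.
\end{proof}

For this system $f_{12}=-f_{21}=-\partial_3$ and $f_{112}=-f_{121}=\partial_4$, and all other $f_I$ with $|I|\ge2$ vanish. The fields grow at most linearly, so Assumptions~A and~B hold with $r=3$. The metric~\eqref{metric} simply replaces the two weights $\lambda$ in~\eqref{car} by
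\[
\frac{\lambda e^{2\mu(T-t)}}{2\kappa^2}\qquad\text{and}\qquad\frac{\lambda^2e^{4\mu(T-t)}}{2\kappa^6}.
\]
Theorems~\ref{thm:main} and~\ref{thm:exact} then apply to every target, including the one above.

\subsection{Unicycles, trailers and inertia}

Let $M=\R^n$, and suppose that the fields are periodic in some coordinates and independent of the others. If the control fields are bracket generating, then Assumption~A holds by compactness. This covers the unicycle pulling any number of trailers~\cite{La}, including its singular configurations, and it allows a periodic drift. Theorem~\ref{thm:dyn} covers the same vehicles when the inputs are accelerations, and in particular the dynamic unicycle of~\cite{LFB}.

\subsection{Obstacles}

Let the free space $M$ be a bounded connected component of $\{h>0\}$, where $h$ is analytic on $\R^n$. Let $g_1,\dots,g_m$ be analytic and bracket generating near $\overline M$, of step at most $r$, and let there be no drift. Multiplying the control cost by the barrier $h^{-2}$, in the manner of~\cite{LB}, amounts to taking $f_i=hg_i$. By induction on $|I|$,
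\[
f_I=h^{|I|}g_I+\sum_{|J|<|I|}\varphi_{IJ}\,h^{|J|}g_J ,
\]
with $\varphi_{IJ}$ smooth on $\overline M$. These relations are triangular, and each $g_J$ is a bounded combination of the $g_I$ with $|I|\le r$. Hence every bracket of the $f_i$ is bounded for $\bar G$. Since $f_I=O(h)$, the function $\log h$ is Lipschitz for $\bar G$, and $\bar G$ is complete. So Assumptions~A and~B hold.

Theorem~\ref{thm:exact} now turns almost every collision-free sketch of bounded energy into an exactly admissible, collision-free path. Retiming and the flow are homotopies, and the limit is uniform along a subsequence, so this path lies in the homotopy class of the sketch. It need not be of minimal length.

In all these examples the guarantee rests on time-varying weights. Whether a time-invariant metric can give the same guarantee in every step is a question that we leave open.

\begin{thebibliography}{99}\small

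\bibitem{Adu} C.~E. Adu, C.~E.~R. Chuquiure, B.~Zhang and R.~Vasudevan. Bring the heat: Rapid trajectory optimization with pseudospectral techniques and the affine geometric heat flow equation. \emph{IEEE Robotics and Automation Letters}, 2025.

\bibitem{AS} A.~A. Agrachev and A.~V. Sarychev. Abnormal sub-Riemannian geodesics: Morse index and rigidity. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 13, 1996.

\bibitem{BT} C.~Bardos and L.~Tartar. Sur l'unicit\'e r\'etrograde des \'equations paraboliques et quelques questions voisines. \emph{Arch. Rational Mech. Anal.} 50, 1973.

\bibitem{BL} M.-A. Belabbas and S.~Liu. New method for motion planning for non-holonomic systems using partial differential equations. \emph{American Control Conference}, 2017.

\bibitem{BH} R.~L. Bryant and L.~Hsu. Rigidity of integral curves of rank 2 distributions. \emph{Invent. Math.} 114, 1993.

\bibitem{CC} L.~Capogna and G.~Citti. Regularity for subelliptic PDE through uniform estimates in multi-scale geometries. \emph{Bull. Math. Sci.} 6, 2016.

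\bibitem{Ch} Y.~Chitour. A continuation method for motion-planning problems. \emph{ESAIM Control Optim. Calc. Var.} 12, 2006.

\bibitem{CJL} Y.~Chitour, F.~Jean and R.~Long. A global steering method for nonholonomic systems. \emph{J. Differential Equations} 254, 2013.

\bibitem{FLB} Y.~Fan, S.~Liu and M.-A. Belabbas. Geometric heat flow method for legged locomotion planning. arXiv:2101.07913.

\bibitem{FM} P.~M.~N. Feehan and M.~Maridakis. {\L}ojasiewicz--Simon gradient inequalities for analytic and Morse--Bott functions on Banach spaces. \emph{J. Reine Angew. Math.} 765, 2020.

\bibitem{GS} P.~Gassiat and F.~Suciu. A gradient flow on control space with rough initial condition. arXiv:2407.11817.

\bibitem{GL} S.~G. Gessow and B.~T. Lopez. Analysis of the geometric heat flow equation: Computing geodesics in real-time with convergence guarantees. arXiv:2510.11692.

\bibitem{He} D.~Henry. \emph{Geometric Theory of Semilinear Parabolic Equations}. Lecture Notes in Mathematics 840, Springer, 1981.

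\bibitem{KP} S.~Kim and H.-W. Park. EL-AGHF: Extended Lagrangian affine geometric heat flow. arXiv:2505.24751.

\bibitem{La} J.-P. Laumond. Controllability of a multibody mobile robot. \emph{IEEE Trans. Robotics and Automation} 9, 1993.

\bibitem{LSJR} J.~D. Lee, M.~Simchowitz, M.~I. Jordan and B.~Recht. Gradient descent only converges to minimizers. \emph{Conference on Learning Theory}, 2016.

\bibitem{LB} S.~Liu and M.-A. Belabbas. A homotopy method for motion planning. arXiv:1901.10094.

\bibitem{LFB} S.~Liu, Y.~Fan and M.-A. Belabbas. The affine geometric heat flow and motion planning for dynamic systems. arXiv:1905.02321.

\bibitem{MMM} G.~Mamakoukas, M.~A. MacIver and T.~D. Murphey. Feedback synthesis for underactuated systems using sequential second-order needle variations. arXiv:1804.09559.

\bibitem{NSW} A.~Nagel, E.~M. Stein and S.~Wainger. Balls and metrics defined by vector fields I: Basic properties. \emph{Acta Math.} 155, 1985.

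\bibitem{Si} L.~Simon. Asymptotics for a class of non-linear evolution equations, with applications to geometric problems. \emph{Ann. of Math.} 118, 1983.

\bibitem{Su} H.~J. Sussmann. A continuation method for nonholonomic path-finding problems. \emph{IEEE Conference on Decision and Control}, 1993.

\end{thebibliography}

\end{document}
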